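\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.85in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{cited}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}

\title{Sharp Signed-Correlation Thresholds for Fluctuations of Generalized Hankel and Circulant Gaussian Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Gaussian random matrices with independent diagonals, whose entries within a diagonal have covariances of either sign and of size at most $\eps_n$. Rajasekaran stated a central limit theorem for traces of powers of five such models when $\eps_n=o(n^{-1/3})$, with a proof that covers nonnegative covariances. We show that for signed covariances the optimal decay exponent, for the theorem to hold for every fixed power $p\geq2$, is $1/3$ in the Hankel and symmetric circulant models and $1/2$ in the circulant and reverse circulant models. For a single odd power $p\geq 3$ of a circulant or symmetric circulant matrix it is $1/p$. At that scale, along a sequence of dimensions, the trace can be a multiple of any prescribed homogeneous Gaussian polynomial of degree $p$. In the Toeplitz model the exponent is $1/6$ for stationary diagonals and lies in $[1/6,2/9]$ in general. The examples for odd powers come from pseudorandom Cayley graphs without short odd cycles.
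\end{abstract}

\section{Introduction}

In this paper, we ask how weak the correlations in a patterned Gaussian matrix must be in order to force Gaussian fluctuations of its eigenvalues. For an $n\times n$ matrix $X_n$ with eigenvalues $\lambda_1,\dots,\lambda_n$ and a fixed integer $p\geq2$, we consider the linear statistic
\[
W_n=\sum_{i=1}^n\lambda_i^p=\Tr(X_n^p).
\]

Central limit theorems for $W_n$ are known for Wigner matrices \cite{SS}, for Toeplitz matrices \cite{Cha}, and for circulant-type and Hankel matrices \cite{AS}, with $p$ even in the reverse circulant and Hankel cases. Odd powers of Hankel matrices have non-Gaussian limits \cite{KMS}. For fluctuations in other dependent models see \cite{SSB} and \cite{EL}, and for the limiting spectrum of matrices with independent diagonals see \cite{FL}. The work closest to ours is that of Rajasekaran \cite{Raj}, who replaced the repeated entries of a patterned matrix by correlated Gaussian variables. We recall his Toeplitz model here and the four others in Section \ref{Models}.

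\begin{definition}
A generalized Toeplitz matrix is $X_n=n^{-1/2}Y$, where $Y$ is a real symmetric matrix with centered jointly Gaussian entries whose diagonals $(Y_{i,i+k})_{1\leq i\leq n-k}$, $0\leq k<n$, are independent. We write $c_k(i,j)$ for the covariance of the $i$th and $j$th entries of the $k$th diagonal. The diagonals are stationary if, for each $n$ and $k$, $c_k(i,j)$ depends only on $i-j$.
\end{definition}

In every model we assume that $m\leq\E Y_{ij}^2\leq M$ for constants $m,M\in(0,\infty)$, and we call the entries \emph{standard} if $\E Y_{ij}^2=1$. The strength of the correlations is measured by
\[
\eps_n=\max_k\max_{i\neq j}|c_k(i,j)|.
\]
We say that \emph{the CLT holds for $p$} if $(W_n-\E W_n)/\sqrt{\Var W_n}$ converges to $N(0,1)$ in the total variation distance $d_{TV}$. We say that it \emph{fails} if this variable does not converge to $N(0,1)$ even in distribution.

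Theorem 1.5 of \cite{Raj} states that the CLT holds in all five models when $\eps_n=o(n^{-1/3})$. The statement does not restrict the signs of the covariances. However, the variance estimate in its proof uses their nonnegativity, and Section 6 of \cite{Raj} lists negative correlations as untreated. Conjecture 6.1 there predicts the CLT for standard entries with arbitrary correlations, with $p$ even in the reverse circulant and Hankel models.

Our first theorem gives the optimal decay in four of the models when both signs are allowed.

\begin{theorem}\label{Main}
There is a constant $c=c(m,M)>0$ and an absolute constant $C$ such that the following hold.
\begin{enumerate}
\item[(a)] For generalized Hankel matrices with $\eps_n=o(n^{-1/3})$, the CLT holds for every $p\geq2$. For each $\delta>0$ there is an example with $\eps_n\leq\delta n^{-1/3}$ in which it fails for $p=2$.
\item[(b)] For generalized symmetric circulant matrices with $\eps_n\leq cn^{-1/3}$, the CLT holds for every $p\geq2$. There is an example with $\eps_n\leq Cn^{-1/3}$ in which it fails for $p=3$.
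\item[(c)] For generalized circulant or reverse circulant matrices with $\eps_n\leq cn^{-1/2}$, the CLT holds for every $p\geq2$. In each of these models there is an example with $\eps_n\leq3n^{-1/2}$ in which it fails for $p=2$.
\end{enumerate}
All of the examples have standard entries.
\end{theorem}

Thus for signed covariances the exponent $1/3$ of \cite{Raj} is correct and cannot be improved in two models, and it must be replaced by $1/2$ in two others. Part (b) is the first case of a transition that occurs for every odd power.

\begin{theorem}\label{Odd}
Let $p\geq3$. There is $c=c(p,m,M)>0$ such that, in all five models, the CLT holds for $p$ whenever $\eps_n\leq cn^{-1/p}$.

Now let $p$ be odd, and let $P$ be a nonzero real homogeneous polynomial of degree $p$ in finitely many variables. For $n=4^{jp}-1$ with $j$ sufficiently large, there are generalized circulant matrices and generalized symmetric circulant matrices with $\eps_n\leq17p^2n^{-1/p}$ of each of the following kinds.
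\begin{enumerate}
\item[(i)] The entries are standard, and $W_n$ is a positive deterministic multiple of the non-Gaussian variable $\re(z_1\cdots z_p)$, where the $z_s$ are independent standard complex Gaussians.
\item[(ii)] The variances lie in $[1,1+n^{-1/p}]$, and $W_n$ is a positive deterministic multiple of $P(g_1,g_2,\dots)$, where the $g_i$ are independent standard real Gaussians.
\end{enumerate}
\end{theorem}

The statistic $W_n$ is always a homogeneous polynomial of degree $p$ in Gaussian variables. So a change of the constant in front of $n^{-1/p}$ takes us from a universal Gaussian limit to a regime in which every such polynomial occurs. The Toeplitz model tolerates stronger correlations.

\begin{theorem}\label{Toep}
For generalized Toeplitz matrices, the CLT holds for every $p\geq2$ if $\eps_n=o(n^{-2/9})$, or if the diagonals are stationary and $\eps_n=o(n^{-1/6})$. There is an example with standard entries, stationary diagonals and $\eps_n\leq n^{-1/6}(\log n)^3$ in which, for $p=3$, $W_n/\sqrt{\Var W_n}$ converges in distribution to a product of two independent $N(0,1)$ variables.
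\end{theorem}

\begin{remark}
The examples disprove Conjecture 6.1 of \cite{Raj} in each of the five models, with correlations that decay polynomially. Such examples require negative correlations. For nonnegative covariances $\Var W_n$ is bounded below \cite[Section 5]{Raj}, and Lemma \ref{TV} below then gives the CLT as soon as $\eps_n\leq(\log n)^{-3}$.
\end{remark}

For the positive results we use, as \cite{Raj} does, the second order Poincar\'e inequality of \cite{Cha} and the norm bound of \cite{BBH}. They show that the CLT can fail only if the standard deviation of $W_n$ collapses to order $\eps_n$. We then bound the variance from below without using any positivity of the covariances. For the examples, we choose the correlations so that almost all of the trace cancels, and we plant a small non-Gaussian term in what remains.

For $p=2$ the cancellation is linear algebra. For odd $p$ we need a set of frequencies with small Fourier coefficients and with no $p$ members summing to zero. This is the generating set of a pseudorandom Cayley graph without short odd cycles. Optimal graphs of this kind were built on $\F_2^k$ by Alon \cite{Alon} and by Alon and Kahale \cite{AK}. We carry their idea over to a cyclic group using the sets of Bose and Chowla \cite{BC}, whose character sums were estimated by Katz \cite{Katz} and used for expanders by Chung \cite{Chung}. The Toeplitz example uses logarithms of primes, in the spirit of the Sidon sets of Ruzsa \cite{Ruz} and Cilleruelo \cite{Cil}.

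Section \ref{First} contains the normal approximation bounds. Section \ref{Variance} bounds the variance and proves all of the positive statements. The examples in Theorems \ref{Main} and \ref{Odd} are constructed in Section \ref{Examples}, and the Toeplitz example in Section \ref{ToepExample}. Section \ref{Open} lists the cases that we leave open.

\subsection{Definitions of the Five Models}\label{Models}

Each model assigns a \emph{label} $\ell(i,j)$ to every position, as follows.
\begin{center}
\begin{tabular}{lll}
Model & $\ell(i,j)$ & Symmetry imposed\\ \hline
Toeplitz & $|i-j|$ & yes\\
Symmetric circulant & $\min(|i-j|,\,n-|i-j|)$ & yes\\
Circulant & $j-i \bmod n$ & no\\
Reverse circulant & $i+j \bmod n$ & no\\
Hankel & $i+j$ & no
\end{tabular}
\end{center}
A \emph{cell} is a position $(i,j)$, identified with $(j,i)$ in the two symmetric models. The cells with label $k$ form the $k$th \emph{diagonal}. A generalized matrix of the given type is $X_n=n^{-1/2}Y$, where the cells of $Y$ carry real centered jointly Gaussian variables and different diagonals are independent. The numbers $c_k(i,j)$ are the covariances within the $k$th diagonal. Up to the numbering of the diagonals, these are the definitions of \cite{Raj}. We will often use that
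\begin{equation}\label{Twice}
\text{each label occurs at most twice in any row or column.}
\end{equation}

\section{Proof of the Central Limit Theorems: Outline and First Steps}\label{First}

In this section and the next, $\eps$ is any number with $\max(\eps_n,1/n)\leq\eps\leq(\log n)^{-3}$. Implied constants depend only on $p,m,M$, and $n$ is large in terms of these. We write $X=X_n$, $W=W_n$ and $\sigma^2=\Var W$. When $\sigma>0$, we let $d_n$ be the total variation distance from $(W-\E W)/\sigma$ to $N(0,1)$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

We first state the tools from the literature.

\begin{cited}[Theorem 2.2 of \cite{Cha}]
If $G$ is a polynomial in a standard Gaussian vector and $\Var G>0$, then
\[
d_{TV}\big(G,N(\E G,\Var G)\big)\leq\frac{2\sqrt5\,(\E|\nabla G|^4)^{1/4}(\E\|\nabla^2G\|^4)^{1/4}}{\Var G}.
\]
\end{cited}

\begin{cited}[Corollary 2.2 and Lemma 2.5 of \cite{BBH}]
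Let $X$ be a real centered Gaussian $n\times n$ matrix, and let $\Cov(X)$ be the covariance matrix of its $n^2$ entries. For an absolute constant $C$,
\[
\E\|X\|\leq C\Big(\|\E XX^T\|^{1/2}+\|\E X^TX\|^{1/2}+\|\Cov(X)\|^{1/2}(\log n)^{3/2}\Big).
\]
\end{cited}

We also use hypercontractivity \cite{NP}: a Gaussian polynomial $G$ of degree at most $p$ satisfies $\|G\|_{L^r}\leq(r-1)^{p/2}\|G\|_{L^2}$ for $r\geq2$. Together with the Hermite expansion, it gives
\[
(\E|\nabla G|^4)^{1/2}\leq\sum_s\|\partial_sG\|_{L^4}^2\leq3^{p-1}\E|\nabla G|^2\leq3^{p-1}p\Var G.
\]
Hence Chatterjee's bound becomes
\begin{equation}\label{Poinc}
d_{TV}\big(G,N(\E G,\Var G)\big)\lesssim\frac{(\E\|\nabla^2G\|^4)^{1/4}}{\sqrt{\Var G}}.
\end{equation}

Write $X=X(Z)=\sum_sZ_sH_s$, with $Z$ a standard Gaussian vector and $H_s$ deterministic. By \eqref{Twice}, each absolute row sum of $\Cov(X)$ is at most $2M/n+2\eps$. Therefore
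\begin{equation}\label{Rho}
\max_{|u|=1}\|X(u)\|_F^2=\|\Cov(X)\|\lesssim\eps.
\end{equation}

\begin{lemma}\label{TV}
In all five models and for every $p\geq2$, $d_n\lesssim\eps/\sigma$.
\end{lemma}

\begin{proof}
By \eqref{Twice}, the absolute row sums of $\E XX^T$ and $\E X^TX$ are at most $2M$. Since $\eps\leq(\log n)^{-3}$, the norm bound and \eqref{Rho} give $\E\|X\|\lesssim1$. Also by \eqref{Rho}, $\|X\|$ is an $O(1)$-Lipschitz function of $Z$, so each of its moments is bounded by Gaussian concentration.

The second derivative of $W$ in a unit direction $u$ is a sum of $p(p-1)$ traces. Each has two factors $X(u)$ and $p-2$ factors $X$, and so has absolute value at most $\|X\|^{p-2}\|X(u)\|_F^2$. Thus $\|\nabla^2W\|\lesssim\eps\|X\|^{p-2}$, and \eqref{Poinc} finishes the proof.
\end{proof}

The cube of a Toeplitz matrix requires a sharper estimate.

\begin{lemma}\label{TV3}
In the Toeplitz model with $p=3$ and $\eps\geq n^{-1/2}$, we have $d_n\lesssim\eps^{3/2}/\sigma$.
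\end{lemma}

\begin{proof}
The trilinear form $f(u,v,w)=\Tr(X(u)X(v)X(w))$ is symmetric because the matrices are. Put $\theta^2=\max_{|u|=1}\|f(u,\cdot,\cdot)\|_F^2$. If $X',X''$ are independent copies of $X$, then
\[
\|f(u,\cdot,\cdot)\|_F^2=\E\big(\Tr(X(u)X'X'')\big)^2\leq\|X(u)\|_F^2\,\|\Cov(X'X'')\|.
\]
The absolute sum of row $(i,k)$ of $\Cov(X'X'')$ is at most
\[
n^{-2}\sum_{j,j'}\Big(\sum_{i'}|\E Y_{ij}Y_{i'j'}|\Big)\Big(\sum_{k'}|\E Y_{jk}Y_{j'k'}|\Big)\leq4\eps^2+\frac{12M^2}{n}.
\]
Indeed, by \eqref{Twice} each bracket is at most $2M$, and it is at most $2\eps$ when $j'\notin\{i,j,k\}$. With \eqref{Rho}, this gives $\theta^2\lesssim\eps^3$.

The Wiener chaos expansion of $W$ is $\langle h,Z\rangle+F$, where $F=I_3(f)$ and $\sigma^2=|h|^2+6\|f\|_F^2$. The Malliavin--Stein bound \cite[Theorem 5.1.3]{NP} states that $d_n\leq2\sigma^{-2}\sqrt{\Var\Gamma}$, where
\[
\Gamma=\langle h+\nabla F,\,h+\tfrac13\nabla F\rangle=|h|^2+\tfrac43\langle h,\nabla F\rangle+\tfrac13|\nabla F|^2.
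\]
The variable $\langle h,\nabla F\rangle=3I_2(f(h,\cdot,\cdot))$ has variance at most $18\theta^2|h|^2$. By the product formula \cite[Lemma 5.2.4]{NP},
\[
\Var|\nabla F|^2\lesssim\|f\otimes_1f\|_F^2+\|f\otimes_2f\|_F^2=2\|Q\|_F^2,\qquad Q_{st}=\sum_{j,k}f_{sjk}f_{tjk}.
\]
The matrix $Q$ is positive semidefinite, with norm $\theta^2$ and trace $\|f\|_F^2$. So $\|Q\|_F^2\leq\theta^2\|f\|_F^2$. We conclude that $\Var\Gamma\lesssim\theta^2\sigma^2$, which proves the lemma.
\end{proof}

\section{Bounding the Variance with Signed Correlations}\label{Variance}

We begin with $p=2$, where the variance is explicit.

\begin{lemma}\label{Var2}
Let $p=2$. In the two symmetric models $\sigma\gtrsim1$. In the circulant and reverse circulant models $\sigma\gtrsim1$ if $n\eps^2\leq m^2/2$. In the Hankel model $\sigma\gtrsim(1+n\eps^2)^{-1}$.
\end{lemma}

\begin{proof}
Let $\alpha^T$ denote the transpose of a position $\alpha$. Wick's formula gives
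\[
n^2\sigma^2=2\sum_{\alpha,\beta}\E(Y_\alpha Y_\beta)\,\E(Y_{\alpha^T}Y_{\beta^T}).
\]
In the symmetric models all terms are squares, and those with $\alpha=\beta$ suffice. In the other models, the pairs $\alpha,\beta$ in a diagonal of length $L$ contribute at least $2L(m^2-L\eps^2)$. This settles the circulant and reverse circulant cases.

In the Hankel model, transposition preserves each diagonal. The contribution of a diagonal is therefore itself a variance, and we may discard the long ones. Keeping one diagonal of each length up to $L_0=\lfloor\min(n,m^2/(2\eps^2))\rfloor$ gives $n^2\sigma^2\geq m^2L_0^2/2$.
\end{proof}

Now let $p\geq3$. For a closed walk $w=(i_1,\dots,i_p)$, put $Y_w=Y_{i_1i_2}\cdots Y_{i_pi_1}$. Call $w$ \emph{proper} if its $p$ steps have distinct labels. For a set $A$ of $p$ labels, let $\cW_A$ be the set of walks with label set $A$, and let $Y_A=\sum_{w\in\cW_A}Y_w$.

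A walk $w'\notin\cW_A$ misses some label of $A$. Changing the sign of that diagonal preserves the law of $Y$, negates $Y_A$ and fixes $Y_{w'}$. So $Y_A$ is centered and orthogonal to every such $Y_{w'}$, and
\begin{equation}\label{Bessel}
\sigma^2\geq n^{-p}\sum_A\E Y_A^2.
\end{equation}

We need two counting facts. First, by \eqref{Twice}, at most $K=p\cdot p!\,2^p$ walks of $\cW_A$ visit a given vertex. Second, any $i_1\neq i_2$ extend to at least $n^{p-2}/2$ proper walks. To see this, choose $i_3,\dots,i_p$ in turn, avoiding earlier vertices and repeated labels. Each choice excludes $O(1)$ values. At the last step this uses that $\ell(i_{p-1},x)=\ell(x,i_1)$ has at most two solutions $x$ when $i_{p-1}\neq i_1$.

\begin{lemma}\label{Family}
If $\cV\subseteq\cW_A$ and $|\cV|\eps^p\leq m^p/4$, then $\E\big(\sum_{w\in\cV}Y_w\big)^2\geq m^p|\cV|/2$. Consequently, in all five models, $\sigma\gtrsim1$ when $p\geq 3$ and $n\eps^p\leq m^p/(4K)$.
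\end{lemma}

\begin{proof}
For $w,w'\in\cW_A$, the expectation $\E Y_wY_{w'}$ is a product of $p$ covariances, one for each label. It is at least $m^p$ if the walks use the same cells. Its absolute value is at most $\eps^p$ if they share no cell, and at most $M^{p-1}\eps$ in the remaining case. For each $w$, at most $pK$ walks $w'$ share a cell with it. Hence
\[
\E\Big(\sum_{w\in\cV}Y_w\Big)^2\geq|\cV|\big(m^p-pKM^{p-1}\eps-|\cV|\eps^p\big),
\]
which gives the first claim for large $n$. For the second, use \eqref{Bessel}, the bound $|\cW_A|\leq Kn$, and the count of proper walks.
\end{proof}

In the Toeplitz model, the boundary of the matrix obstructs cancellation even when $n\eps^p$ is large.

\begin{lemma}\label{VarT}
In the Toeplitz model:
\begin{enumerate}
\item[(i)] $\sigma\gtrsim(1+n\eps^p)^{-1}$ for every $p\geq3$;
\item[(ii)] $\sigma\gtrsim1$ for $p=4$;
\item[(iii)] $\sigma\gtrsim(1+n\eps^3)^{-1/2}$ for $p=3$ if the diagonals are stationary.
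\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $L=\lfloor\min(n/2,m^p/(4K\eps^p))\rfloor$. If $A$ contains a label that is at least $n-L$, then every walk in $\cW_A$ visits $\{1,\dots,L\}$. So $|\cW_A|\leq KL$, and Lemma \ref{Family} applies to $\cW_A$. There are at least $L^2n^{p-2}/4$ proper walks with $i_2-i_1\geq n-L$. By \eqref{Bessel}, $\sigma^2\gtrsim L^2/n^2$.

(ii) With $H=X(u)$, the Cauchy--Schwarz inequality gives
\[
\nabla^2W[u,u]=8\Tr(X^2H^2)+4\Tr(XHXH)\geq4\Tr(X^2H^2).
\]
The diagonal entries of $\E X^2$ are at least $m$. Its $(i,k)$ entry for $i\neq k$ has size at most $\eps/n$, since only $j=(i+k)/2$ contributes to $\sum_j\E Y_{ij}Y_{jk}$. So $\E X^2\succeq(m/2)I$, and $\E\nabla^2W\succeq2mG$, where $G_{st}=\Tr(H_sH_t)$. The positive semidefinite matrices $G$ and $\Cov(X)$ have the same nonzero eigenvalues. Projecting $W$ on the second chaos, we get
\[
\sigma^2\geq\tfrac12\|\E\nabla^2W\|_F^2\geq2m^2\|\Cov(X)\|_F^2\geq2m^4.
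\]

(iii) Write $Y_k(x)=Y_{x,x+k}$. By the Carath\'eodory--Toeplitz theorem, a positive semidefinite Toeplitz matrix is the covariance of a segment of a stationary sequence. We may therefore extend the diagonals to independent stationary Gaussian sequences indexed by $\Z$. The new covariances need not be small. However, if $r_k$ is the covariance function of $Y_k$ and $I,J$ are intervals of length $L\leq n-k$, then
\begin{equation}\label{Window}
\sum_{x\in I,\,y\in J}r_k(x-y)^2\leq\sum_{x,y\in I}r_k(x-y)^2\leq M^2L+\eps^2L^2.
\end{equation}
The first inequality is Cauchy--Schwarz for the positive semidefinite kernel $r_k(x-y)^2$.

Let $L=\lfloor\min(n/20,m^3/(16\eps^3))\rfloor$. Fix integers $n/20\leq a<b\leq n/10$, and put $n'=n-a-b$. For an interval $I$, define
\[
T(I)=\sum_{x\in I}Y_{a+b}(x)\big[Y_a(x)Y_b(x+a)+Y_b(x)Y_a(x+b)\big].
\]
For $A=\{a,b,a+b\}$ we have $Y_A=6T([1,n'])$. Set $T_0=T([1,L])$ and $T_1=T([n'+1,n'+L])$. Then
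\[
T([1,n'])-T([L+1,n'+L])=T_0-T_1,
\]
so stationarity gives $4\E T([1,n'])^2\geq2\E T_0^2-2\E T_0T_1$. The variable $T_0$ is a sum over $2L$ walks, so $\E T_0^2\geq m^3L$ by Lemma \ref{Family}.

Next, $\E T_0T_1$ consists of four double sums over $x\in[1,L]$ and $y\in[n'+1,n'+L]$, each of a product of three covariances. One of the three involves $Y_a(y)$ or $Y_b(y)$. This is an actual entry of $Y$, because $y\leq n-b$. It is paired with an entry whose position is at most $L+b<y$, so that covariance has size at most $\eps$. Applying Cauchy--Schwarz and \eqref{Window} to the other two gives
\[
|\E T_0T_1|\leq4\eps(M^2L+\eps^2L^2)\leq m^3L/2.
\]
Thus $\E Y_A^2\gtrsim L$ for at least a constant times $n^2$ sets $A$, and \eqref{Bessel} yields $\sigma^2\gtrsim L/n$.
\end{proof}

\begin{proof}[Proof of the positive parts of Theorems \ref{Main}, \ref{Odd} and \ref{Toep}]
Take $\eps=\max(\eps_n,1/n)$. Lemmas \ref{TV} and \ref{Family} give the first assertion of Theorem \ref{Odd}, and hence all cases $p\geq3$ of Theorem \ref{Main}. For $p=2$, Lemmas \ref{TV} and \ref{Var2} give $d_n\lesssim\eps+n\eps^3$ in the Hankel model and $d_n\lesssim\eps$ in the others.

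In the Toeplitz model take $\eps=\max(\eps_n,n^{-1/2})$, which is $o(n^{-1/6})$ under either hypothesis. For $p=2,4$ we have $d_n\lesssim\eps$. For $p\geq5$ we have $d_n\lesssim\eps+n\eps^{p+1}\to0$. For $p=3$, Lemmas \ref{TV3} and \ref{VarT} give
\[
d_n\lesssim\eps^{3/2}+n\eps^{9/2}\ \text{ in general},\qquad d_n\lesssim\eps^{3/2}+n^{1/2}\eps^3\ \text{ for stationary diagonals}.
\]
These tend to zero when $\eps=o(n^{-2/9})$ and $\eps=o(n^{-1/6})$, respectively.
\end{proof}

\section{Non-Gaussian Fluctuations for Hankel and Circulant Models}\label{Examples}

In dimensions not covered by a construction below, we fill the cells with independent standard Gaussians, so that $\eps_n=0$.

\subsection{The Trace of the Square}

Let $O_r$ be the $r\times r$ Hartley matrix, with entries $r^{-1/2}(\cos(2\pi jk/r)+\sin(2\pi jk/r))$. It is orthogonal, and its entries have size at most $\sqrt{2/r}$. Below, $Z$ and $Z'$ are independent standard Gaussian vectors in $\R^r$, chosen afresh at each use.

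\begin{lemma}\label{Cancel}
A Hankel or reverse circulant diagonal of length $L\geq8$ can be filled with jointly Gaussian standard variables, with correlations of size at most $\sqrt{8/(L-4)}$, so that its contribution $\sum_\alpha Y_\alpha Y_{\alpha^T}$ to $\Tr Y^2$ has variance at most $8$.
\end{lemma}

\begin{proof}
Transposition fixes at most two cells of the diagonal and pairs off the rest. Form two groups of $r$ pairs, leaving at most one pair over, so that $r\geq(L-4)/4$. In the first group, put $Z$ on one cell of each pair and $O_rZ'$ on the transposed cells. In the second group, use $Z'$ and $-O_r^TZ$ in the same way. The nonzero correlations are entries of $\pm O_r$, and these cells contribute
\[
2\langle Z,O_rZ'\rangle-2\langle Z',O_r^TZ\rangle=0.
\]
Fill the remaining cells independently. A leftover pair contributes variance $4$, and each fixed cell contributes variance $2$.
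\end{proof}

\begin{proof}[Proof of the negative parts of Theorem \ref{Main}(a) and (c)]
Let $\eps=\delta n^{-1/3}$ in the Hankel model and $\eps=3n^{-1/2}$ in the other two, and let $n$ be large. Choose a diagonal of length $n$, which in the circulant model is the main diagonal. On it put $Y_\alpha=\sqrt\eps\,g+\sqrt{1-\eps}\,\zeta_\alpha$, where $g$ and the $\zeta_\alpha$ are independent standard Gaussians. Its contribution to $\Tr Y^2$ is $\eps ng^2$ plus terms of variance $O(n)$. We fill the other diagonals as follows.

In the reverse circulant model, use Lemma \ref{Cancel} on each of them. They contribute variance $O(n)$ in total.

In the Hankel model, use Lemma \ref{Cancel} on those of length at least $4+8\eps^{-2}$, and fill the shorter ones independently. They contribute variance $O(n+\eps^{-4})=O_\delta(n^{4/3})$.

In the circulant model, let $r=\lfloor n/2\rfloor$. For $0<k<n/2$, put $(Z,O_rZ)$ on $2r$ cells of diagonal $k$, and put $(Z',-O_rZ')$ on their transposes, which lie in diagonal $-k$. The two diagonals are independent, and these cells contribute zero. The $O(n)$ remaining cells are filled independently and contribute variance $O(n)$.

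In each case $\eps_n\leq\eps$ and $\Var(\Tr Y^2)\leq C_\delta(\eps n)^2$. Now $\Tr Y^2$ is a quadratic form in independent standard Gaussians in which $g^2$ has coefficient $\eps n$. So one of its eigenvalues $\mu_i$ is at least $\eps n$, and its fourth cumulant is $48\sum_i\mu_i^4\geq48(\eps n)^4$. The fourth moment of the standardized $W_n$ therefore stays bounded away from $3$. Its higher moments are bounded by hypercontractivity, so it cannot converge in distribution to $N(0,1)$.
\end{proof}

\subsection{Traces of Odd Powers}

Write $e(x)=e^{2\pi ix}$. We normalize a standard complex Gaussian as $g+ig'$, with $g,g'$ independent $N(0,1)$ variables. For monic $P\in\F_q[t]$, let $\Lambda(P)=\deg\pi$ if $P$ is a power of an irreducible $\pi$, and let $\Lambda(P)=0$ otherwise. Recall that $\sum_{\deg P=d}\Lambda(P)=q^d$, where such sums run over monic polynomials.

\begin{cited}[Weil; see \cite{Ros} and \cite{Wan}]
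Let $F\in\F_q[t]$, and let $\chi$ be a nontrivial character of $(\F_q[t]/F)^*$, extended by zero. For every $d\geq1$,
\[
\Big|\sum_{\deg P=d}\Lambda(P)\chi(P)\Big|\leq(\deg F-1)q^{d/2}.
\]
\end{cited}

Let $p\geq3$ be odd, $q=4^j$ and $n=q^p-1$. Fix an irreducible $f\in\F_q[t]$ of degree $p$ and an isomorphism $\log:(\F_q[t]/f)^*\to\Z_n$. For $u\in\F_q$ put $\beta_u=\log(t+u)$. The cubes have three cosets in $\F_q^*$, which we call $U_1,U_2,U_3$.

\begin{lemma}\label{Bose}
If $\sum_{s=1}^p(\beta_{u_s}-\beta_{v_s})=0$ in $\Z_n$, then the multisets $\{u_s\}$ and $\{v_s\}$ coincide. Moreover, $|\sum_{u\in U_i}e(h\beta_u/n)|\leq p\sqrt q$ for $i=1,2,3$ and every nonzero $h\in\Z_n$.
\end{lemma}

\begin{proof}
In the first claim, $\prod_s(t+u_s)-\prod_s(t+v_s)$ is divisible by $f$ and has degree less than $p$, so it is zero.

For the second, write the indicator of $U_i$ as a combination of the three characters $\psi$ of $\F_q^*$ with $\psi^3=1$, extended by $\psi(0)=0$. The coefficients have modulus $1/3$. Each map $P\mapsto\psi(P(0))e(h\log P/n)$ is a nontrivial character modulo $tf$. Apply Weil's bound with $d=1$.
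\end{proof}

With independent standard complex Gaussians $z_{uv}$, define
\[
B(x)=\frac{3}{q-1}\sum_{u\in U_1,\,v\in U_2}\re\Big(z_{uv}\,e\big((\beta_u-\beta_v)x/n\big)\Big),\qquad x\in\Z_n.
\]
Each $B(x)$ is standard. For $h\neq0$, Lemma \ref{Bose} gives
\begin{equation}\label{SmallCov}
|\E B(x)B(x+h)|=\frac{9}{(q-1)^2}\Big|\re\sum_{u\in U_1}e(h\beta_u/n)\sum_{v\in U_2}e(-h\beta_v/n)\Big|\leq\frac{9p^2q}{(q-1)^2}\leq\frac{16p^2}{q}.
\end{equation}

The third coset carries the planted term. Fix $r$ with $rp\leq|U_3|$, and choose distinct $u_{l,s}\in U_3$ for $1\leq l\leq r$ and $1\leq s\leq p$. Put $u_{l,p+1}=u_{l,1}$. For complex coefficients $\zeta_{l,s}$ to be chosen later, let
\[
D(x)=\sum_{l=1}^r\sum_{s=1}^p\re\Big(\zeta_{l,s}\,e\big((\beta_{u_{l,s}}-\beta_{u_{l,s+1}})x/n\big)\Big).
\]
Let the $B_k$ be independent copies of $B$, and let $a,\tau>0$. Set $Y_{xx}=aB_0(x)+\tau D(x)$. In the circulant model, set $Y_{x,x+k}=B_k(x)$ for $k\neq0$. In the symmetric circulant model, set $Y_{x,x+k}=Y_{x+k,x}=B_k(x)$ for $1\leq k\leq(n-1)/2$. This defines each cell exactly once, since $n$ is odd.

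\begin{lemma}\label{Identity}
In both models, for all values of the coefficients,
\[
\Tr Y^p=2^{1-p}\,p!\,n\,\tau^p\,\re\sum_{l=1}^r\prod_{s=1}^p\zeta_{l,s}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the disjoint union of the complete bipartite graph between $U_1$ and $U_2$ and the $r$ cycles $u_{l,1}\cdots u_{l,p}$. Expanding the real parts writes each function $x\mapsto Y_{x,x+k}$ as a linear combination of the exponentials $e((\beta_u-\beta_v)x/n)$, indexed by oriented edges $(u,v)$ of $\mathcal G$. Edges of the $r$ cycles appear only when $k=0$. Substitute these expansions in
\[
\Tr Y^p=\sum_{k_1+\dots+k_p=0}\ \sum_{x\in\Z_n}\ \prod_{s=1}^pY_{x+k_1+\dots+k_{s-1},\;x+k_1+\dots+k_s}.
\]
The sum over $x$ kills a choice of oriented edges $(u_s,v_s)$ unless $\sum_s(\beta_{u_s}-\beta_{v_s})=0$. In that case, by Lemma \ref{Bose}, each vertex has as many incoming as outgoing chosen edges. The chosen edges therefore split into directed cycles. As $p$ is odd, one of these has odd length. It must be one of the $r$ cycles of length $p$, and so it uses all of the chosen edges.

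Hence only the term $k_1=\dots=k_p=0$ survives. In it, cycle $l$ can be chosen with two orientations and in $p!$ orders. Each such choice contributes $n(\tau/2)^p\prod_s\zeta_{l,s}$ or its conjugate, according to the orientation.
\end{proof}

\begin{proof}[Proof of the negative parts of Theorems \ref{Odd} and \ref{Main}(b)]
We take the $\zeta_{l,s}$ independent of the $B_k$. For (i), let $r=1$, $\zeta_{1,s}=z_s$, $\tau^2=1/(pq)$ and $a^2=1-1/q$. Then $\Var D(x)=p$, so the entries are standard. The variable $\re(z_1\cdots z_p)$ has kurtosis $3\cdot2^{p-1}$ and is therefore not Gaussian.

For (ii), write $P$ as a sum of $r$ monomials. Choose the $\zeta_{l,s}$ to be real multiples of the $g_i$ so that $\prod_s\zeta_{l,s}$ is the $l$th monomial, including its coefficient. Let $a=1$, and take $\tau$ so small that $\tau^2\Var D(x)\leq1/q$ for all $x$.

In both cases \eqref{SmallCov} gives $\eps_n\leq(16p^2+1)/q\leq17p^2n^{-1/p}$, and Lemma \ref{Identity} identifies $W_n$. Case (i) with $p=3$ is the example in Theorem \ref{Main}(b).
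\end{proof}

\section{Non-Gaussian Fluctuations for the Toeplitz Model}\label{ToepExample}

In a Toeplitz matrix the starting point of a walk ranges over an interval, and not over a group. It is then not enough for sums of three frequencies to be nonzero: they must stay away from zero. The covariance must also remain small at all lags up to $n$. The next lemma provides both properties. Constants in this section are absolute, and $|\xi|_{\mathbb T}$ is the distance from $\xi$ to $\Z$.

\begin{lemma}\label{Hole}
Let $d\geq2$ and $R=2^{3d+5}-1$. There is a symmetric probability measure $\mu$ on $\R/\Z$ such that $|\xi_1+\xi_2+\xi_3|_{\mathbb T}\geq1/(2R)$ for all $\xi_1,\xi_2,\xi_3$ in its support, and $|\int e(h\xi)\,d\mu(\xi)|\lesssim d^22^{-d}$ for every nonzero integer $h$.
\end{lemma}

\begin{proof}
Take a primitive polynomial $f\in\F_2[t]$ of degree $3d+5$. There is an isomorphism $\log:(\F_2[t]/f)^*\to\Z_R$ with $\log t=1$. Choose $P\neq t^d$ of degree $d$ with probability $\Lambda(P)/(2^d-1)$, and choose $Q\neq t^{d+1}$ of degree $d+1$ in the same way. Both are prime powers, so neither is divisible by $t$. Let $\eta$ be a uniform sign and let $\omega$ be uniform on $[-1/2,1/2]$, with all four choices independent. Let $\mu$ be the law of
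\[
\frac{\eta(\log P-\log Q)+\omega}{R}.
\]

Suppose that $\sum_{s=1}^3\eta_s(\log P_s-\log Q_s)\equiv j\pmod R$ with $|j|\leq1$. Changing all signs if necessary, we may assume $j\in\{0,1\}$. Then $A\equiv t^jA'\pmod f$, where $A$ and $A'$ are products of three of the six polynomials and $\deg A-\deg A'=-\sum_s\eta_s$ is odd. Both sides have degree at most $3d+4$, so they are equal. Since $t\nmid A$ we get $j=0$, which contradicts the degrees. Hence the sum is at distance at least $2$ from $R\Z$. Three values of $\omega$ move it by at most $3/2$, and the first claim follows.

With $\chi(P)=e(h\log P/R)$, we have
\[
\int e(h\xi)\,d\mu(\xi)=\re\big(\E\chi(P)\,\overline{\E\chi(Q)}\big)\,\frac{\sin(\pi h/R)}{\pi h/R}.
\]
If $R\mid h$, the last factor vanishes. Otherwise $\chi$ is nontrivial, and Weil's bound shows that both expectations are $O(d2^{-d/2})$.
\end{proof}

Let $n$ be large and $\eps=n^{-1/6}(\log n)^3$. Choose $d$ with $2^d\asymp\eps^{-1}(\log n)^2$ so that the Fourier coefficients in Lemma \ref{Hole} have size at most $\eps/4$. Then
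\begin{equation}\label{RBound}
R\lesssim\eps^{-3}(\log n)^6\leq n^{1/2}.
\end{equation}
Sample $N=\lceil32\eps^{-2}\log(4n)\rceil$ independent points from $\mu$. By Hoeffding's inequality and a union bound, we can fix an outcome $\xi_1,\dots,\xi_N$ in the support of $\mu$ for which
\[
c(h)=\frac1N\sum_{j=1}^N\cos(2\pi h\xi_j)\quad\text{satisfies}\quad|c(h)|\leq\eps/2\quad\text{for }1\leq|h|\leq n.
\]
The purpose of the sampling is to create atoms, which will make the planted term large.

With independent standard complex Gaussians $z_{k,j}$, let
\[
B_k(x)=N^{-1/2}\sum_{j=1}^N\re\big(z_{k,j}e(\xi_jx)\big).
\]
These are independent stationary sequences with covariance function $c$. Let $B$ be the symmetric matrix with zero diagonal and $B_{x,x+k}=s_kB_k(x)$, where $s_1=\sqrt{1-\eps/2}$ and $s_k=1$ for $k\geq2$. Let $S$ be the adjacency matrix of the path $1,2,\dots,n$. Let $g$ be a standard Gaussian, and let $\Delta$ be a diagonal matrix of standard Gaussians with pairwise covariance $-1/(n-1)$, so that $\Tr\Delta=0$. Take $B,g,\Delta$ independent and set
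\[
Y=\Delta+B+\sqrt{\eps/2}\,gS.
\]
Then $n^{-1/2}Y$ is a generalized Toeplitz matrix with standard entries, stationary diagonals and $\eps_n\leq\eps$.

\begin{lemma}\label{Noise}
With $V=\Tr(SB^2)$,
\[
\E\Big(\Tr Y^3-3\sqrt{\eps/2}\,gV\Big)^2\lesssim n^2\eps^{-3}(\log n)^{12}.
\]
\end{lemma}

\begin{proof}
Put $B'=Y-\Delta$. Since $\Tr S^3=\Tr(\Delta^2B')=0$, the difference in question equals
\[
\Tr B^3+\tfrac32\eps g^2\Tr(S^2B)+3\Tr(\Delta B'^2)+\Tr\Delta^3.
\]
The last three terms have second moment $O(n^2)$. This is immediate for $\Tr\Delta^3$ and for $\Tr(S^2B)=2\sum_xB_{x,x+2}$. For the remaining one, $\Tr\Delta=0$ gives
\[
\Tr(\Delta B'^2)=\sum_x\Delta_{xx}\big((B'^2)_{xx}-(n-1)\big).
\]
Each bracket is centered and independent of $\Delta$, and has variance $O(n)$ by \eqref{Twice}. The covariance matrix of the $\Delta_{xx}$ has norm at most $2$, so the bound follows.

For the first term, write
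\[
\Tr B^3=6\sum_{\substack{a,b\geq1\\a+b<n}}s_as_bT_{a,b},\qquad T_{a,b}=\sum_{x=1}^{n-a-b}B_a(x)B_b(x+a)B_{a+b}(x).
\]
The set of labels occurring an odd number of times in $T_{a,b}$ determines $\{a,b\}$. By sign symmetry, $T_{a,b}$ and $T_{a',b'}$ are therefore orthogonal unless $\{a,b\}=\{a',b'\}$.

The summand of $T_{a,b}$ is a stationary sequence in $x$. It is a trigonometric polynomial with frequencies $\pm\xi_i\pm\xi_j\pm\xi_k$. Its spectral measure $\nu$ has mass at most $3$, and Lemma \ref{Hole} gives $|1-e(\xi)|\geq4|\xi|_{\mathbb T}\geq2/R$ on the support of $\nu$. Summing the geometric series,
\[
\E T_{a,b}^2\leq4\int\frac{d\nu(\xi)}{|1-e(\xi)|^2}\leq3R^2.
\]
When $a\neq b$ we can do better, because the Fourier coefficients of $\nu$ are $c(h)^3$. Let $r=1-1/R$. On the support of $\nu$ we have $|1-re(\xi)|\leq\frac32|1-e(\xi)|$. Expanding the Poisson kernel gives
\[
\E T_{a,b}^2\leq9\int\frac{d\nu(\xi)}{|1-re(\xi)|^2}=\frac{9}{1-r^2}\sum_{h\in\Z}r^{|h|}c(h)^3\lesssim R\big(1+R\eps^3+R\exp(-n/R)\big).
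\]
By \eqref{RBound}, it follows that $\E(\Tr B^3)^2\lesssim nR^2+n^2R(1+R\eps^3)\lesssim n^2\eps^{-3}(\log n)^{12}$.
\end{proof}

\begin{lemma}\label{Signal}
We have $\E V=0$ and $\Var V\gtrsim n^3\eps^2/\log n$, and $V/\sqrt{\Var V}$ converges in distribution to $N(0,1)$.
\end{lemma}

\begin{proof}
Expanding the trace gives $V=\sum_{a=1}^{n-2}V_a$, where
\[
V_a=2s_a\sum_{x=1}^{n-a-1}B_{a+1}(x)\big(B_a(x)+B_a(x+1)\big).
\]
The $V_a$ are centered and orthogonal. Let $\mu_N=(2N)^{-1}\sum_j(\delta_{\xi_j}+\delta_{-\xi_j})$, and put $L=n-a-1$. Keeping only the terms with $\xi=-\xi'$, we find
\[
\E V_a^2=4s_a^2\iint\Big|\sum_{x=1}^Le((\xi+\xi')x)\Big|^2|1+e(\xi')|^2\,d\mu_N(\xi)\,d\mu_N(\xi')\geq\frac{4s_a^2(1+c(1))L^2}{N}\geq\frac{L^2}{N}.
\]
Summing over $a$ gives the variance bound.

The variable $V$ is a quadratic form in the real and imaginary parts of the $z_{k,j}$. Since $|V|\leq2\|B\|_F^2$ and $\|\Cov(B)\|\lesssim n\eps$, its Hessian has norm $O(n\eps)$. By \eqref{Poinc}, the total variation distance from $V/\sqrt{\Var V}$ to $N(0,1)$ is $O(\sqrt{(\log n)/n})$.
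\end{proof}

\begin{proof}[Proof of the negative part of Theorem \ref{Toep}]
By Lemma \ref{Signal}, the variance of $3\sqrt{\eps/2}\,gV$ is at least a constant times $n^3\eps^3/\log n$. The ratio of the error in Lemma \ref{Noise} to this variance is therefore at most a constant times
\[
\frac{(\log n)^{13}}{n\eps^6}=(\log n)^{-5}.
\]
Hence $W_n/\sqrt{\Var W_n}-gV/\sqrt{\Var V}\to0$ in $L^2$. Since $g$ and $V$ are independent, Lemma \ref{Signal} gives the stated limit.
\end{proof}

\section{Towards the Remaining Thresholds}\label{Open}

\subsection{Toeplitz Matrices without Stationarity}

We have not determined the optimal exponent for general Toeplitz matrices, which Theorem \ref{Toep} places in $[1/6,2/9]$. Only $p=3$ is at issue, since Section \ref{Variance} proves the CLT for every other $p\geq2$ when $\eps_n=o(n^{-1/6})$. The bound $2/9$ uses only walks through the short diagonals in the corners. The question is whether nonstationary correlations can cancel the boundary terms that Lemma \ref{VarT}(iii) finds on the long diagonals.

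\subsection{Other Powers and Dimensions}

Lemma \ref{Identity} relies on $p$ being odd. For even $p\geq4$ in the three nonsymmetric models, we do not know whether the sufficient condition $\eps_n\leq cn^{-1/p}$ is sharp. Also, the examples of Theorem \ref{Odd} are constructed only for $n=4^{jp}-1$. This is enough to rule out convergence, but it leaves open whether correlations of size $O(n^{-1/p})$ can make the trace cancel in every large dimension.

\end{document}
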